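\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}

\title{The Price of Scheduling without Hysteresis\\ under Reconfiguration Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optical switch loses $\Delta_r$ time slots whenever its schedule changes. The adaptive policies of Wang and Javidi achieve throughput optimality despite this loss by using the queue lengths together with the previous schedule. This paper asks what happens when the previous schedule is dropped. For every finite set of schedules, we construct a fixed map from queue lengths to schedules that is throughput optimal for every $\Delta_r$ under bounded i.i.d.\ arrivals. At load $\rho$ its mean backlog is at most $e^{O(\Delta_r)}(1-\rho)^{-2}$, where the implied constant depends on the network, the arrival bound and the probability of a slot without arrivals. We then show that both factors are needed in every network with two conflicting queues. Under Bernoulli traffic of any fixed load on these queues, every deterministic map has mean backlog $e^{\Omega(\Delta_r)}$. For every load close to one, there is traffic under which every map, even a randomized one, has mean backlog at least $(1-\rho)^{-2}$ up to a polylogarithmic factor. The lower bounds hold even if the map is designed for the given traffic and delay. On the same instances, remembering the previous schedule gives mean backlog $O(\Delta_r/(1-\rho))$.
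\end{abstract}

\section{Introduction}

Optical circuit switches offer data centers high bandwidth at low power, but they cannot carry traffic while their circuits are being changed. This \emph{reconfiguration delay} can last hundreds of packet transmission times. A scheduler must therefore follow the queue lengths closely and still change its schedule rarely.

Without reconfiguration delay, the current queue lengths are all that a scheduler needs. The MaxWeight policy \cite{TE} is a fixed map from queue lengths to schedules, and it is throughput optimal. With a positive delay it can be unstable \cite{CBWM}, because it switches repeatedly near the boundaries of its decision regions. The known remedies give the scheduler memory. Batch and frame policies keep a plan or a timer \cite{AB,CM}, while hysteresis policies favor the schedule that is already installed \cite{WJ,CBWM,CAB}. The adaptive policies of Wang and Javidi \cite{WJ} are especially economical. Their state consists of the queue lengths and the previous schedule, and they are throughput optimal without knowing the traffic or the delay.

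In this paper we ask whether that state can be reduced to the queue lengths alone. We call such policies \emph{hysteresis-free}. The reduction turns out to be possible for throughput. In any network with bounded i.i.d.\ arrivals, one deterministic map is throughput optimal for all values of the delay $\Delta_r$. If the network and the arrival bound are fixed and the probability of a slot without arrivals is bounded below, its mean backlog at load $\rho$ is at most $e^{O(\Delta_r)}(1-\rho)^{-2}$.

Our main results are two lower bounds, which apply whenever some two queues cannot be served together. The first shows that under Bernoulli traffic every deterministic hysteresis-free policy has a backlog exponential in $\Delta_r$. The second shows that for worst-case traffic every hysteresis-free policy, randomized or not, has a backlog of at least $(1-\rho)^{-2}$ up to a polylogarithmic factor. One bit of memory gives $O(\Delta_r/(1-\rho))$ on both instances. Thus the throughput guarantee of \cite{WJ} survives the removal of hysteresis, while no deterministic policy of this kind retains a backlog polynomial in $\Delta_r$.

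Section~\ref{model} gives the model. Section~\ref{main} presents the construction and the lower bounds. Section~\ref{discussion} explains the mechanism and compares the results with earlier work, and Section~\ref{conclusion} concludes. The three theorems are proved in the Appendix.

\section{System Model}\label{model}

\subsection{The Network Model}

We use the slotted model of \cite{WJ} and number its queues $1,\dots,d$. The vector of queue lengths starts from a fixed value and evolves as
\[
L(t+1)=L(t)-D(t)+A(t),
\]
where $D(t)$ and $A(t)$ are the departures and arrivals in slot $t$. Arrivals are independent across queues, i.i.d.\ over time, and take values in $\{0,\dots,A_{\max}\}$. We write
\[
\lambda=\E A(t),\qquad p_0=\Pr\{A(t)=0\},\qquad \|x\|=\sum_i|x_i|.
\]

\subsection{Schedules and Scheduling Policies}

The feasible schedules form a set $\mathcal S\subseteq\{0,1\}^d$, and every queue is served by some schedule. Two queues \emph{conflict} if no schedule serves both, as is the case for two queues at the same port of a crossbar. The schedule $S(t)$ is chosen in every slot, before $A(t)$ is seen.

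\begin{defn}
A \textbf{reconfiguration} occurs at time $t$ if $t=0$ or $S(t)\ne S(t-1)$. It \textbf{blocks} the slots $t,\dots,t+\Delta_r-1$, where $\Delta_r\ge1$ is an integer. Slots that are not blocked are \textbf{active}. We have $D(t)=0$ in a blocked slot and $D_i(t)=S_i(t)\one\{L_i(t)>0\}$ in an active slot.
\end{defn}

The convention of \cite{WJ} blocks one more slot, which only shifts $\Delta_r$. A \emph{Markov} policy in the sense of \cite{WJ} chooses $S(t)$ from the pair $(S(t-1),L(t))$. We remove the first component.

\begin{defn}
A policy is \textbf{hysteresis-free} if the conditional distribution of $S(t)$ given the past is $\pi(\cdot\mid L(t))$ for a fixed kernel $\pi$. It is \textbf{deterministic} if $S(t)=\pi(L(t))$ for a fixed map $\pi$.
\end{defn}

No regularity is required of $\pi$. In particular, it may try to store information in the digits of the queue lengths.

\subsection{Network Stability}

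The \emph{clearing time} of a vector $x\ge0$ is
\begin{equation}\label{primal}
V(x)=\min\Big\{\sum_{S\in\mathcal S}\alpha_S:\ \alpha\ge0,\ \sum_{S\in\mathcal S}\alpha_SS\ge x\Big\}.
\end{equation}
It satisfies $\|x\|/d\le V(x)\le\|x\|$. The \emph{load} is $\rho=V(\lambda)$, and we put $\eps=1-\rho$. If $\rho<1$, then $p_0\ge\prod_i(1-\lambda_i)>0$.

\begin{defn}
The \textbf{mean backlog} is $\bar L=\limsup_{n\to\infty}\frac1n\sum_{t<n}\E\|L(t)\|$. A policy is \textbf{throughput optimal} if $\bar L<\infty$ whenever $\rho<1$.
\end{defn}

\section{Main Results}\label{main}

We first construct a throughput optimal hysteresis-free policy. We then bound the backlog of all such policies from below, and compare it with what a Markov policy achieves.

\subsection{A Hysteresis-Free Policy}

Consider the polytope $\{u\ge0:\ip uS\le1\text{ for all }S\in\mathcal S\}$, which lies in $[0,1]^d$. Let $U$ be the finite set of vectors obtained from its vertices by setting any subset of coordinates to zero. By duality, $V(x)=\max_{u\in U}\ip ux$. Let $\gamma$ be the smallest positive value of $1-\ip uS$ over $u\in U$ and $S\in\mathcal S$, and let $\theta=\gamma/(2|\mathcal S|)$. For $x\ne0$ define
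\begin{gather*}
V_S(x)=\max\{\ip ux:\ u\in U,\ \ip uS<1\},\\
\beta_S(x)=\frac{V_S(x)}{\theta V(x)},\qquad
Z(x)=\ln\sum_{u\in U}\exp\sqrt{\ip ux}.
\end{gather*}
Here $V_S$ is the largest workload that $S$ does not serve at full rate, so a small $\beta_S$ marks a good schedule. The function $Z$ is a smoothed version of $\sqrt V$.

\begin{defn}
Fix an ordering of $\mathcal S$. At $x\ne0$, the \textbf{backlog-clock policy} selects the first schedule that maximizes
\[
\big\lfloor Z(x)-\beta_S(x)\big\rfloor .
\]
At $x=0$ it selects the first schedule.
\end{defn}

This map depends only on $\mathcal S$.

\begin{theorem}\label{upper}
For every $\Delta_r\ge1$, the backlog-clock policy is throughput optimal. Moreover, there is a constant $C$ depending only on $\mathcal S$ and $A_{\max}$ such that, whenever $\rho<1$,
\[
\bar L\le\frac{(2/p_0)^{C\Delta_r}}{(1-\rho)^2}.
\]
\end{theorem}

The proof cannot rely on a minimum time between reconfigurations, as the analysis in \cite{WJ} does, since this policy may switch many times at each decision boundary. We instead use a Lyapunov function that is sharply concave at the boundaries. A reconfiguration is followed by $\Delta_r$ slots without arrivals with probability $p_0^{\Delta_r}$, and the concavity makes this event pay for all the blocked slots.

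\subsection{Lower Bounds}

In the rest of this section, queues 1 and 2 conflict. In the traffic instances below, all other queues start empty and receive nothing, so $\rho=\lambda_1+\lambda_2$. The policy may depend on the arrival distribution and on $\Delta_r$.

\begin{theorem}\label{exponential}
Let $0<\rho<1$, and let queues 1 and 2 have Bernoulli arrivals of rate $\rho/2$. Every deterministic hysteresis-free policy satisfies
\[
\bar L\ge\frac{\rho}{16\sqrt{\Delta_r}}\Big(1-\frac\rho2\Big)^{-\Delta_r/2}-\frac12 .
\]
\end{theorem}

The simulations in \cite{WJ} use a delay of about 167 slots. For that delay and $\rho=0.6$, the bound exceeds $10^{10}$ packets.

The reason is planar. A trajectory that drains queue 1 marks out states at which the policy serves queue 1, and a later trajectory that drains queue 2 cannot pass through them. Arrivals during a reconfiguration put the state on the outer side of this barrier. The state therefore keeps moving outward until some queue sees no arrival for $\Delta_r$ slots.

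The second bound permits randomization and holds already for $\Delta_r=1$.

\begin{theorem}\label{quadratic}
There are absolute constants $c,\eps_0>0$ with the following property. For $0<\eps\le\eps_0$, put $\kappa=\lceil200\ln(1/\eps)\rceil^{-7}$. Let $A_1(t)\in\{0,2\}$ have mean $1-\kappa-\eps$, and let $A_2(t)$ be Bernoulli with mean $\kappa$, so that $\rho=1-\eps$. For every $\Delta_r\ge1$, every hysteresis-free policy satisfies
\[
\bar L\ge\frac{c}{\eps^2\ln^{23}(1/\eps)}.
\]
\end{theorem}

The proof compares the path along which queue 2 refills with the path along which it was last drained. Meetings of the two paths waste slots, and only a fraction $\eps$ of the slots can be wasted. With a backlog of order $M$, the paths meet in roughly a fraction $M^{-1/2}$ of the slots. The difficulty is that the policy chooses when to turn and can nest short excursions inside long ones. We handle the nesting with a subadditive potential and the choice of turning points with a Haar expansion.

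\subsection{The Value of the Previous Schedule}

For comparison, fix one schedule for each of the two queues. \emph{Exhaustive service} switches exactly when the selected queue is empty and the other is not. It is a Markov policy with one bit of memory. Bounds of the following order are classical for polling systems \cite{Takagi}, and we include a proof for the present model.

\begin{proposition}\label{exhaustive}
For the traffic of Theorem~\ref{exponential} or Theorem~\ref{quadratic}, exhaustive service has $\bar L\le(2\Delta_r+5)/(1-\rho)$.
\end{proposition}

\begin{proof}
Let $y=\|L\|$. It changes by at most 3 per slot, and every active slot with $y>0$ has a departure. Hence
\[
\E[y(t+1)^2-y(t)^2]\le9-2\eps\,\E y(t)+2\,\E[y(t)\one\{t\text{ blocked}\}].
\]
Every reconfiguration after time 0 is to a nonempty queue, which is emptied before the next one. So each packet is present during at most two of these reconfigurations. Summing over $t<n$ gives $2\eps\sum_{t<n}\E y(t)\le(9+4\Delta_r)n+O(1)$.
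\end{proof}

\begin{corollary}
Fix a network with two conflicting queues, started empty. Let $L^*(\rho,\Delta_r)$ be the infimum, over deterministic hysteresis-free policies, of the supremum of $\bar L$ over traffic with load $\rho$, $A_{\max}\le2$ and $p_0\ge1/4$. Then
\begin{align*}
L^*(\rho,\Delta_r)&=e^{\Theta(\Delta_r)}&&\text{as }\Delta_r\to\infty\text{ with }\rho\in(0,1)\text{ fixed},\\
L^*(\rho,\Delta_r)&=(1-\rho)^{-2+o(1)}&&\text{as }\rho\to1\text{ with }\Delta_r\text{ fixed}.
\end{align*}
The second statement also holds if randomized policies are allowed.
\end{corollary}

\begin{proof}
Theorem~\ref{upper} gives the upper bounds. The instances of Theorems~\ref{exponential} and~\ref{quadratic} have $A_{\max}\le2$ and $p_0\ge1/4$, and give the lower bounds.
\end{proof}

\section{Discussion}\label{discussion}

\subsection{Queue Dynamics under the Backlog-Clock Policy}

The following informal picture explains the construction. Suppose the clearing time is $w^2$. Under a good schedule, $Z$ falls at a rate of order at least $\eps/w$, while each $\beta_S$ moves at rate $O(1/w^2)$. If $w\gg1/\eps$, the common term $Z$ dominates and all the rounded scores drift downward. The backlog then acts as a timer. A decision boundary may take many attempts to cross, but it is left behind afterwards. The condition $w\gg1/\eps$ accounts for the factor $(1-\rho)^{-2}$, and the repeated attempts account for the exponential factor.

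Piecewise constant feedback whose trajectories pass monotonically through ordered regions is the idea behind the \emph{patchy feedbacks} of Ancona and Bressan \cite{AB99,AB05}. Their setting is a known deterministic system with instantaneous switching. Here the drift is unknown, and each switch pushes the state back toward the region it has just left. Rounding to a shifted grid in order to switch rarely also appears in the Follow the Lazy Leader algorithm \cite{KV}. The dual workloads $\ip ux$ are standard in switched networks \cite{SW}, and the potential argument for Theorem~\ref{quadratic} starts from a discrete form of Tanaka's formula.

\subsection{Policies with and without Memory}

The closest earlier negative result that we know is that of \c{C}elik, Borst, Whiting and Modiano \cite{CBWM}, who show that MaxWeight can lose throughput optimality under reconfiguration delay. Theorem~\ref{upper} shows that this failure does not extend to all maps of the queue lengths. Theorems~\ref{exponential} and~\ref{quadratic} identify the losses that do.

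Among policies with memory, Theorem~1 of \cite{WJ} with hysteresis function $g(x)=x^{1-\delta}$ gives a backlog polynomial in $\Delta_r$ and $1/(1-\rho)$. Wang, Maguluri and Javidi \cite{WMJ} refine the analysis for saturated crossbars. For a single server, Hsieh, Hou and Liu \cite{HHL} give, for each $\alpha\in(0,1)$, a biased MaxWeight policy with $\E\|L\|^{1-\alpha}=O(1/(1-\rho))$. Their benchmark is the lower bound of order $1/(1-\rho)$ for unrestricted policies. By Proposition~\ref{exhaustive}, no bound that applies to unrestricted policies can imply Theorem~\ref{exponential} or~\ref{quadratic}. We are not aware of earlier lower bounds specific to hysteresis-free policies.

\section{Conclusion}\label{conclusion}

The queue lengths alone suffice for throughput optimality under any reconfiguration delay. In a network with a conflict, however, forgetting the previous schedule forces a worst-case heavy-traffic exponent of two, and it forces deterministic policies to have a backlog exponential in the delay.

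Several questions remain. Our two lower bounds concern different instances, and we have not proved that their product is necessary. The proof of Theorem~\ref{exponential} uses both determinism and Bernoulli arrivals. In Theorem~\ref{quadratic} the ratio of the arrival rates varies with the load, and we do not know whether the bound holds for a fixed ratio. Finally, we have not optimized the dependence of Theorem~\ref{upper} on the network size, or the cost of computing the policy.

\appendix

We write $\mathcal F_t$ for the history up to and including the choice of $S(t)$. It determines $D(t)$ and is independent of $A(t),A(t+1),\dots$

\subsection{Proof of Theorem~\ref{upper}}

In this proof and the next, $c$ and $C$ denote positive constants that depend only on $\mathcal S$ and $A_{\max}$ and may change between occurrences. Let $m=|\mathcal S|$ and $w_0=(2/p_0)^{C_0\Delta_r}/\eps$, where the constant $C_0$ is chosen last and is sufficiently large.

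Divide time into frames. A frame that starts with $V(L)=w^2$ has one slot if $w<w_0$. Otherwise it is \emph{long} and has $T=\lfloor w^2/(2dA_{\max})\rfloor$ slots. Consider a long frame, condition on the past, and label its first slot 0. Since $V$ changes by at most $dA_{\max}$ per slot, we have $w^2/2\le V(L(t))\le2w^2$ for $0\le t\le T$. Write $Z_t=Z(L(t))$ and $\beta_t=(\beta_S(L(t)))_{S\in\mathcal S}$.

\begin{lemma}\label{clock}
There are constants $b\ge c_1>0$, depending only on $\mathcal S$ and $A_{\max}$, such that the following hold for $0\le t<T$.
\begin{enumerate}
\item $\|\beta_{t+1}-\beta_t\|\le C/w^2$ and $|Z_{t+1}-Z_t|+\|\beta_{t+1}-\beta_t\|\le b/w$.
\item If $t$ is active, then $\E[Z_{t+1}-Z_t\mid\mathcal F_t]\le-c_1\eps/w$.
\item If $t$ is active and $A(t)=0$, then $Z_{t+1}-Z_t\le-c_1/w$.
\end{enumerate}
\end{lemma}

The lemma is proved in Appendix~\ref{clockproof}. Call $t$ \emph{critical} if $Z_t-\beta_S(L(t))$ is within $b/w$ of an integer for some $S$. A reconfiguration at $t\ge1$ requires a change in some rounded score, so such a $t$ is critical.

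\emph{Step 1: the Lyapunov function.} Put $B=6b\Delta_rp_0^{-\Delta_r}$. Choose $K=C\Delta_r\ln(2/p_0)$ large enough that
\begin{equation}\label{K}
\tfrac12\,p_0c_1e^{c_1K/(16b)}\ge B+3b,
\end{equation}
and put $Q=e^{Km}$. Each of $\Delta_r,B,K,Q$ is at most $(2/p_0)^{C\Delta_r}$. By the choice of $C_0$, we may therefore assume that $\eps w_0$ exceeds any fixed polynomial in these quantities.

Let $\psi$ be the 1-periodic function that increases linearly from 0 to 1 on $[-2b/w,2b/w]$ and decreases linearly to 0 on the rest of the period. Its slope is always at least $-2$. Define
\[
\omega(z,\beta)=\frac{\exp\big(-K\sum_S\psi(z-\beta_S)\big)}{\int_0^1\exp\big(-K\sum_S\psi(v-\beta_S)\big)\,dv},
\qquad
\phi(z,\beta)=\int_0^z\omega(v,\beta)\,dv .
\]
The function $\omega$ has integral 1 over each period, so $|\phi(z,\beta)-z|\le1$. We also have $1/Q\le\omega\le Q$ and $\partial_z\ln\omega\le2Km$, and $\ln\omega$ is $CKw$-Lipschitz in $\beta$.

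Since $\psi$ has variation 2 per period, changing $\beta$ to $\beta'$ changes the numerator of $\omega$ by at most $2K\|\beta-\beta'\|$ in $L^1[0,1]$. Complete periods contribute the same amount to $\phi$ for every $\beta$. Hence
\begin{equation}\label{lip}
|\phi(z,\beta)-\phi(z,\beta')|\le4KQ\|\beta-\beta'\| .
\end{equation}
Put $\Phi_t=\phi(Z_t,\beta_t)$ and $\omega_t=\omega(Z_t,\beta_t)$. Then $|\Phi_t-\sqrt{V(L(t))}|\le1+\ln|U|$ and $|\Phi_{t+1}-\Phi_t|\le CQ/w$.

\emph{Step 2: drift in one slot.} The bound on $\partial_z\ln\omega$ gives, for $h$ of either sign,
\[
\phi(z+h,\beta)-\phi(z,\beta)\le\omega(z,\beta)\int_0^he^{2Kmv}\,dv .
\]
With \eqref{lip} and Lemma~\ref{clock}, this yields
\begin{equation}\label{onestep}
\Phi_{t+1}-\Phi_t\le\omega_t\Big(Z_{t+1}-Z_t+\frac{CKQ^2}{w^2}\Big)
\le\omega_t\Big(Z_{t+1}-Z_t+\frac{c_1\eps}{2w}\Big)\le\frac{2b\,\omega_t}{w}.
\end{equation}
Suppose that $t$ is active and critical. For $z\in[Z_t-c_1/w,Z_t]$, one of the terms $\psi(z-\beta_S(L(t)))$ is on its increasing part. On this interval,
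\[
\partial_z\ln\omega(z,\beta_t)\le-\frac{Kw}{4b}+2Km\le-\frac{Kw}{8b}.
\]
If $A(t)=0$, then $Z_{t+1}\le Z_t-c_1/w$. Integrating $\omega$ over the lower half of the interval and using \eqref{lip}, we obtain in that case
\[
\Phi_{t+1}-\Phi_t\le\frac{\omega_t}{w}\Big(2b-\frac{c_1}{2}e^{c_1K/(16b)}\Big).
\]
Let $\mu_t=\E[\Phi_{t+1}-\Phi_t\mid\mathcal F_t]$. Combining the last bound with \eqref{K}, \eqref{onestep} and Lemma~\ref{clock} gives, in every slot,
\begin{equation}\label{mu}
\mu_t\le\frac{\omega_t}{w}\Big(-\frac{c_1\eps}{2}+3b\,\one\{t\text{ blocked}\}-B\,\one\{t\text{ active and critical}\}\Big).
\end{equation}

\emph{Step 3: paying for blocked slots.} Let $I_s$ indicate a reconfiguration at $s$, and let $J_s$ indicate that there are no arrivals in slots $s,\dots,s+\Delta_r-1$. Sums over $s$ below run over $1\le s<T-\Delta_r$.

If a reconfiguration at $s$ blocks $t$, then $L(t)\ge L(s)$. Thus $0\le Z_t-Z_s\le b\Delta_r/w$, and also $\|\beta_t-\beta_s\|\le C\Delta_r/w^2$. It follows that $\omega_t\le\omega_se^{CK\Delta_r/w}\le2\omega_s$. Treating the first and last $\Delta_r$ slots separately, we get
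\[
\sum_{t<T\text{ blocked}}\omega_t\le2\Delta_rQ+2\Delta_r\sum_sI_s\omega_s .
\]
If $I_s=J_s=1$, then $L(s)=\dots=L(s+\Delta_r)$. Slot $s+\Delta_r$ is then active and critical, with $\omega_{s+\Delta_r}=\omega_s$. Summing \eqref{mu} therefore gives
\[
\Phi_T-\Phi_0\le-\frac{c_1\eps T}{2Qw}+\frac{6b\Delta_rQ}{w}
+\sum_{t<T}(\Phi_{t+1}-\Phi_t-\mu_t)+\frac Bw\sum_sI_s\omega_s\big(p_0^{\Delta_r}-J_s\big).
\]
The first sum is a martingale sum, and its second moment is at most $CQ^2$ because $T\le w^2$. In the second sum the terms have mean zero, and they are uncorrelated when their indices differ by at least $\Delta_r$. Including the factor $B/w$, its second moment is at most $2\Delta_rB^2Q^2$. Consequently there are $\eta=c\eps/Q\le1/4$ and a random variable $R\ge0$ with
\begin{equation}\label{frame}
\sqrt{V(L(T))}\le(1-\eta)w+R,\qquad \E R\le C\Delta_rBQ\le\eta w_0 .
\end{equation}

\emph{Step 4: the mean backlog.} Let $f(x)=(\sqrt{V(x)}-2w_0)_+^4$. It vanishes at both ends of a one-slot frame. In a long frame $\sqrt{V(L(T))}\le2w$, so \eqref{frame} gives
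\[
\E f(L(T))\le\big((1-\eta)w-2w_0\big)_+^4+32\eta w_0w^3 .
\]
The first term is at most $f(L(0))$, and it is at most $f(L(0))-\eta w^4/16$ when $w\ge4w_0$. So in every long frame the drift of $f$ is at most $\eta w^2(Cw_0^2-w^2/32)$.

Return to the original time labels, and sum over the long frames that start before time $n$. Their total length is at most $Cn+O(1)$, so $\sum w^2\le Cn+O(1)$. Since $f\ge0$, we obtain $\E\sum w^4\le Cw_0^2n+O(1)$. A long frame contributes at most $Cw^4$ to $\sum_tV(L(t))$, and any other frame contributes at most $w_0^2$. As $\|x\|\le dV(x)$, we conclude that $\bar L\le Cw_0^2$. \qed

\subsection{Proof of Lemma~\ref{clock}}\label{clockproof}

Let $x=L(t)$. The functions $V_S\le V$ are 1-Lipschitz for $\|\cdot\|$, and $V\ge w^2/2$ during the frame. This gives the bound on $\beta$.

Let $U'=\{u\in U:\ip ux>(1-\theta)V(x)\}$. Restricting the sum that defines $Z$ to $U'$ changes $Z_t$ and $Z_{t+1}$ by $O(e^{-cw})$. On the segment from $L(t)$ to $L(t+1)$, the remaining exponents have gradient $O(1/w)$ and Hessian $O(1/w^3)$. The restricted function thus has Hessian $O(1/w^2)$, and
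\begin{equation}\label{taylor}
Z_{t+1}-Z_t=\sum_{u\in U'}q_u\frac{\ip u{A(t)-D(t)}}{2\sqrt{\ip ux}}+O(1/w^2),
\end{equation}
where $(q_u)$ is a probability vector determined by $x$. Part 1 follows.

Take an optimal $\alpha$ in \eqref{primal} and a schedule $S^*$ with $\alpha_{S^*}\ge V(x)/m$. If $u\in U$ and $\ip u{S^*}<1$, then
\[
\ip ux\le\sum_S\alpha_S\ip uS\le V(x)-\gamma\alpha_{S^*}\le(1-2\theta)V(x).
\]
The selected schedule $S$ satisfies $\beta_S(x)<\beta_{S^*}(x)+1$, and hence $V_S(x)\le(1-\theta)V(x)$.

Now let $t$ be active and $u\in U'$. Let $u'\in U$ be $u$ with the coordinates of the empty queues set to zero. Then $\ip{u'}x=\ip ux>V_S(x)$, which forces $\ip{u'}S=1$. This says that $\ip u{D(t)}=1$. Since $\ip u\lambda\le\rho$ and $\eps w$ is large, parts 2 and 3 follow from \eqref{taylor}. \qed

\subsection{Proof of Theorem~\ref{exponential}}

Identify the state with $(L_1,L_2)$. Call a slot a \emph{west step} if $L_1$ decreases in it, and a \emph{south step} if $L_2$ decreases. Call slot $t$ \emph{quiet} if at least one of the two queues has no arrival in slots $t,\dots,t+\Delta_r-1$. This event has probability at most $2q$, where $q=(1-\rho/2)^{\Delta_r}$.

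\begin{lemma}\label{planar}
In an interval without quiet slots, each state is the starting point of at most $\Delta_r$ steps that are west or south.
\end{lemma}

The lemma is proved in Appendix~\ref{planarproof}. Assume $\bar L<\infty$ and put $M=\lfloor2\bar L\rfloor$. Call slot $t$ \emph{marked} if $\|L(t)\|\le M$ and both queues receive a packet in it. By Markov's inequality, the expected number of marked slots before time $n$ is at least $(\rho^2/8-o(1))n$.

The quantity $\min\{\|L\|,M+1\}$ increases in every marked slot. It decreases only in west or south steps from states with $\|x\|\le M+1$, and then by one. By Lemma~\ref{planar}, the number of marked slots in an interval without quiet slots is at most
\[
M+1+\Delta_r\frac{(M+2)(M+3)}2\le4\Delta_r(M+1)^2 .
\]
Quiet slots are not marked, and they cut $[0,n)$ into at most $2qn+1$ such intervals in expectation. Letting $n\to\infty$ gives
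\[
\rho^2/8\le8q\Delta_r(2\bar L+1)^2,
\]
which is the claimed bound. \qed

\subsection{Proof of Lemma~\ref{planar}}\label{planarproof}

All steps below lie in the given interval. Each coordinate changes by at most one per slot. We use three facts, the last two of which also hold with the queues exchanged.

\emph{(a) No state is the starting point of both a west step and a south step.} This holds because the policy is deterministic and the queues conflict.

\emph{(b) If a west step at $s$ precedes a south step at $t$, then $L_1(v)<L_1(t)$ for some $v\in(s,t]$.} Let $s'\ge s$ be the last slot before $t$ with a departure from queue 1. A reconfiguration separates $s'$ from $t$, so $t>s'+\Delta_r$. Slot $s'+1$ is not quiet, so queue 1 has an arrival in slots $s'+1,\dots,t-1$. It has no departure in these slots, and we may take $v=s'+1$.

\emph{(c) After a west step from $(a,b)$, the state does not enter $R=\{x:x_1\le a,\ x_2<b\}$.} Suppose that (c) or its mirror image fails. Choose a violation, consisting of a step at $s$ and a state at time $t>s$, with $t-s$ minimal. By symmetry, assume that the step is west from $(a,b)$. Then $t$ is the first time after $s$ at which the state is in $R$. There are two cases.

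If $L_2(t-1)\ge b$, then slot $t-1$ is a south step from some $(a',b)$ with $a'\le a$. By (b), $L_1$ was below $a'$ at some time in $(s,t-1]$. So there is a west step at some $v\in[s,t-1)$ from a state $(a',b')$. This state is outside $R$, so $b'\ge b$, and (a) gives $b'>b$. The step at $v$ and the state at $t-1$ form a shorter violation.

If $L_2(t-1)<b$, then slot $t-1$ is a west step from some $(a+1,b')$ with $b'<b$. A south step must have occurred since $s$. By the mirror image of (b), $L_2$ was below $b'$ at some time in $(s,t-1]$. So there is a south step at some $v\in[s,t-1)$ from a state $(a',b')$. This state is outside $R$, so $a'\ge a+1$, and (a) gives $a'>a+1$. The step at $v$ and the state at $t-1$ form a shorter violation of the mirror image. This proves (c).

Now suppose that west steps at $s<t$ both start from $(a,b)$, and that a south step lies between them. By the mirror image of (b), $L_2$ falls below $b$ between $s$ and $t$. So there is a south step at some $v\in(s,t)$ from a state $(a',b)$. The mirror image of (c), applied to $L(t)$, gives $a'\le a$, and (a) gives $a'<a$. Then $L(v+1)\in R$, contradicting (c).

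Hence there is no south step between $s$ and $t$, and $L_2$ equals $b$ throughout $[s,t]$. But queue 2 has an arrival and no departure in slots $s,\dots,s+\Delta_r-1$. Therefore $t<s+\Delta_r$. South steps are symmetric, and (a) completes the proof. \qed

\subsection{Proof of Theorem~\ref{quadratic}}

From here on, $c$ and $C$ are absolute constants and $\eps$ is sufficiently small. Put $\Lambda=\lceil200\ln(1/\eps)\rceil$, so that $\kappa=\Lambda^{-7}$.

\emph{Step 1: a finite window.} We may assume $\bar L\le\eps^{-2}$. Let $M=\lfloor\bar L\rfloor+1$, $H=\lceil\eps^{-8}\rceil$ and $y(t)=\|L(t)\|$. Some window of $H$ consecutive slots has $\sum_t\E y(t)\le MH$. Label it $0,\dots,H-1$. All counts below refer to this window.

Let $y^*=\max_{0\le t\le H}y(t)$. Since $y$ changes by at most 3 per slot, $y^*\le3n+n^{-1}\sum_{t<H}y(t)$ for $1\le n\le H$. Taking $n=\lceil\eps^{-5}\rceil$ gives $\E y^*\le C\eps^3H$.

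A slot is an \emph{$i$-slot} if queue $i$ has a departure, and it is \emph{wasted} if there is no departure. A slot that is not a 2-slot is \emph{ordinary}. The variable $\zeta_t=A_1(t)+A_2(t)-1$ takes values in $\{-1,0,1,2\}$ and has mean $-\eps$, and
\[
y(t+1)-y(t)=\zeta_t+\one\{t\text{ wasted}\}.
\]
So the number $W$ of wasted slots satisfies $\E W\le\eps H+\E y^*\le2\eps H$. A 1-slot and a 2-slot are never adjacent. Hence there are at most $W+1$ \emph{spells}, meaning maximal runs of consecutive 2-slots.

A slot is a \emph{drop} if $L_2$ decreases and a \emph{rise} if $L_2$ increases. Given $\mathcal F_t$, a 2-slot is a drop with probability $1-\kappa$, and an ordinary slot is a rise with probability $\kappa$. Let $\mathcal E$ be the event that
\begin{itemize}
\item any $\Lambda$ successive 2-slots include a drop;
\item any $\Lambda/\kappa$ consecutive slots include a rise or a drop;
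\item for every $n$, the sum of $\zeta_t+\eps$ over any $n$ consecutive slots, or over any $n$ successive 2-slots, has absolute value at most $\sqrt{n\Lambda}$.
\end{itemize}
Here successive 2-slots need not be adjacent in time. The type of a slot is fixed before its arrivals, so the arrivals in successive 2-slots form an initial segment of an i.i.d.\ sequence. Hoeffding's inequality and a union bound give $\Pr(\mathcal E^c)\le CH^2e^{-2\Lambda/9}\le1/H$.

\emph{Step 2: the gap.} Match each rise with the latest earlier drop that is still unmatched, if there is one. At most $y^*$ rises and at most $y^*$ drops remain unmatched. Let $\tau_j$ be the slot of the $j$th drop and $\sigma_j$ the slot of its rise, with $\sigma_j=\infty$ if there is none. Drop $j$ is \emph{open} at time $t$ if $\tau_j<t\le\sigma_j$.

If $j$ is the latest open drop at time $t$, then $L_2(t)=L_2(\tau_j+1)$, and we define the \emph{gap}
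\[
G(t)=y(t)-y(\tau_j+1).
\]
If no drop is open, put $G(t)=y(t)-y(0)$. The gap is determined by the past. For a matched drop, put $G_j=G(\sigma_j)$.

Let $\ell(r)$ be the expected number of ordinary slots with $|G(t)|=r$, and let $\ell^*=\max_{r\ge0}\ell(r)$. Since an ordinary slot is a rise with probability $\kappa$, every fixed set $F$ of integers satisfies
\begin{equation}\label{occupation}
\E\,\#\{j\text{ matched}:|G_j|\in F\}\le\kappa|F|\,\ell^* .
\end{equation}
The next lemma is the only place where we use that the policy is hysteresis-free. It is proved in Appendix~\ref{meetproof}.

\begin{lemma}\label{meet}
The expected number of ordinary slots with $G(t)\in\{-1,0\}$ is at most $C\eps H/\kappa$.
\end{lemma}

Steps 3 and 4 extend this bound to every value of the gap.

\emph{Step 3: a potential.} Fix an integer $r\ge1$ and let $\varphi(x)=\min\{|x|,r\}$. This function is subadditive and 1-Lipschitz. For every integer $x$,
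\begin{equation}\label{tanaka}
\E\varphi(x+\zeta_t)-\varphi(x)\le2\eps+2\cdot\one\{x\in\{-1,0\}\}-\tfrac13\one\{|x|=r\}.
\end{equation}
To see this, write $\varphi(x)=|x|-(|x|-r)_+$. The drift of $|x|$ is at most $\eps$ unless $x\in\{-1,0\}$. The drift of $(|x|-r)_+$ is at least $-\eps$ by Jensen's inequality, and it is at least $1/3$ when $|x|=r$.

Let $\xi_j$ be the sum of $\zeta_t$ over the 2-slots in $(\tau_{j-1},\tau_j]$, where $\tau_0=-1$. On $\mathcal E$,
\begin{equation}\label{xi}
|\xi_j|\le2\Lambda,\qquad|\xi_{j+1}+\dots+\xi_{j+s}|\le\Lambda(\sqrt s+\eps s).
\end{equation}
Define
\[
R_j=G(\tau_j)+\zeta_{\tau_j}-\xi_j,\qquad
\Psi(t)=\varphi(G(t))+\sum_{j\text{ open at }t}\varphi(R_j).
\]
Let $c_j\in\{-1,0,1\}$ be the right derivative of $\varphi$ at $G_j$. Put $c_j=0$ if drop $j$ is unmatched, and $c_j=\xi_j=0$ if it does not exist. We now bound the changes of $\Psi$ on $\mathcal E$.

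A spell increases $\Psi$ by at most $6\Lambda$. Indeed, if it contains no drop, the gap changes by at most $2\Lambda$. Otherwise, $R_j$ for its first drop is within $4\Lambda$ of the gap at the start of the spell, $R_j=0$ for its later drops, and the final gap has absolute value at most $2\Lambda$.

In an ordinary slot $t$, put $\delta=y(t+1)-y(t)$. If $t$ is not a matched rise, then $\Psi$ changes by $\varphi(G(t)+\delta)-\varphi(G(t))$. If $t=\sigma_j$, then $G(t+1)=G_j+\delta+\xi_j+R_j$, and the term $\varphi(R_j)$ leaves the sum. By subadditivity, the change is then at most
\[
\big[\varphi(G_j+\delta)-\varphi(G_j)\big]+\big[\varphi(G_j+\delta+\xi_j)-\varphi(G_j+\delta)\big].
\]
The second bracket equals $c_j\xi_j$ unless $|G_j|$ is within $3\Lambda$ of $\{0,r\}$. In that case it exceeds $c_j\xi_j$ by at most $4\Lambda$. Let $Y$ count these exceptional drops, so that $\E Y\le C\kappa\Lambda\ell^*$ by \eqref{occupation}.

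Since $\Psi(0)=0\le\Psi(H)$, on $\mathcal E$ we have
\[
0\le\sum_{t\text{ ordinary}}\big[\varphi(G(t)+\zeta_t)-\varphi(G(t))\big]
+W+6\Lambda(W+1)+4\Lambda Y+\sum_jc_j\xi_j .
\]
The first sum is always at most $2H$ in absolute value, so restricting it to $\mathcal E$ changes its mean by at most 2. By \eqref{tanaka} and Lemma~\ref{meet},
\begin{equation}\label{ell}
\ell(r)\le\frac{C\eps H}{\kappa}+C\kappa\Lambda^2\ell^*+3\,\E\Big[\one_{\mathcal E}\sum_jc_j\xi_j\Big].
\end{equation}

\emph{Step 4: the last term.} The coefficient $c_j$ is determined after $\xi_j$ is seen, so the last sum in \eqref{ell} is not a martingale. We show instead that the coefficients vary slowly. For an integer $s\ge1$, let $N_s=\#\{j\ge1:c_j\ne c_{j+s}\}$. Call a matched drop $j$ \emph{$s$-short} if $(\tau_j,\sigma_j]$ contains at most $2s$ rises, and let $X_s$ be the number of such drops. The following lemma is proved in Appendix~\ref{scalesproof}.

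\begin{lemma}\label{scales}
For every $s\ge1$,
\[
\E[\one_{\mathcal E}(X_s+N_s)]\le C\sqrt s\,\Big(\Lambda\sqrt\kappa\,\ell^*+\sqrt{\Lambda/\kappa}\;\eps H\Big).
\]
\end{lemma}

Let $2^k$ be the least power of two that is at least $H$, so $k\le\Lambda$. For a dyadic block $I\subseteq\{1,\dots,2^k\}$ with at least two elements, let $c[I]$ be the sum of $c_j$ over its first half minus the sum over its second half. Define $\xi[I]$ likewise. Parseval's identity for the Haar basis reads
\[
\sum_jc_j\xi_j=2^{-k}\Big(\sum_jc_j\Big)\Big(\sum_j\xi_j\Big)+\sum_I\frac{c[I]\,\xi[I]}{|I|}.
\]
The blocks of size $2s$ satisfy $\sum_I|c[I]|\le2N_s$. By \eqref{xi}, on $\mathcal E$,
\[
\sum_jc_j\xi_j\le2\Lambda\eps H+\sum_{s=1,2,4,\dots,2^{k-1}}2\Lambda\big(s^{-1/2}+\eps\big)N_s .
\]
Using Lemma~\ref{scales}, $N_s\le H$ and $\kappa=\Lambda^{-7}$, we get
\[
\E\Big[\one_{\mathcal E}\sum_jc_j\xi_j\Big]\le C\Lambda^{-1/2}\ell^*+C\Lambda^6\eps H .
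\]
So \eqref{ell} gives $\ell(r)\le C\eps H/\kappa+\ell^*/2$ for every $r\ge1$. Lemma~\ref{meet} covers $r=0$. Since $\ell^*\le H$ is finite,
\begin{equation}\label{ellstar}
\ell^*\le C\eps H/\kappa .
\end{equation}

\emph{Step 5: a small backlog forces many short drops.} The expected number of 2-slots is at most $\kappa H+\E y^*\le H/4$. The expected number of slots with $L_2(t)\ge4M$ is also at most $H/4$. Hence the expected number of rises from levels $L_2<4M$ is at least $\kappa H/2$. At most $y^*$ of them are unmatched.

For matched rises from one given level, the intervals $(\tau_j,\sigma_j]$ are disjoint. The expected total number of rises is at most $\kappa H$. So, for each level, the expected number of these drops that are not $s$-short is at most $\kappa H/(2s)$. With $s=8M$ we obtain
\[
\E[\one_{\mathcal E}X_s]\ge\frac{\kappa H}2-\frac{\kappa H}4-\E y^*-1\ge\frac{\kappa H}5 .
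\]
Lemma~\ref{scales} and \eqref{ellstar} bound the same quantity by $C\Lambda\eps H\sqrt{M/\kappa}$. Therefore $M\ge c\kappa^3\Lambda^{-2}\eps^{-2}=c\Lambda^{-23}\eps^{-2}$. Since $\bar L\ge M-1$, the theorem follows. \qed

\subsection{Proof of Lemma~\ref{meet}}\label{meetproof}

Call a state $x$ \emph{weak} if $\pi(\cdot\mid x)$ serves queue 2 with probability less than $1/2$. Call drop $j$ weak if $L(\tau_j)$ is weak. A weak drop at $t$ requires that $L(t)$ be weak and that $S(t-1)$ serve queue 2. Given such a history, a weak drop has probability less than $1/2$, whereas a reconfiguration, which wastes the slot, has probability more than $1/2$. So the expected number of weak drops is at most $\E W$.

Consider first the ordinary slots at which no drop is open or the latest open drop is weak. Each is a rise with probability $\kappa$, and such a rise is unmatched or is matched to a weak drop. The expected number of these slots is thus at most $(\E y^*+\E W)/\kappa$.

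Now let $t$ be any other ordinary slot with $G(t)\in\{-1,0\}$, and let $j$ be the latest open drop. Put $z=L(\tau_j)$ and $a=A_1(\tau_j)\in\{0,2\}$. Then $z$ is not weak, and
\[
L(t)=z+(a+G(t),\,-1).
\]
If $G(t)=-1$, consider the event $A(t)=(2-a,1)$. If $G(t)=0$, consider the event that $A(t)=(0,0)$ and $A(t+1)=(2-a,1)$. In either case the event has conditional probability at least $c\kappa$.

On this event, either one of these one or two slots is wasted, or they are 1-slots and bring the state to $z$. In the latter case the policy next selects a schedule serving queue 2 with probability at least $1/2$, which wastes that slot. So, given $\mathcal F_t$, one of the slots $t,t+1,t+2$ is wasted with probability at least $c\kappa$. The expected number of such $t$ is at most $2+3\E W/(c\kappa)$. Adding the two bounds proves the lemma. \qed

\subsection{Proof of Lemma~\ref{scales}}\label{scalesproof}

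Put $n=5s\Lambda/\kappa$ and $h=\sqrt{n\Lambda}$. On $\mathcal E$, an interval that contains at most $4s$ rises and drops in total has length at most $n$.

Call a time $t$ \emph{heavy} if the sum of $\eps+\one\{v\text{ wasted}\}$ over the slots $v$ within distance $n$ of $t$ exceeds $h$. There are at most $(2n+1)(\eps H+W)/h$ heavy times. On $\mathcal E$, if $t$ is not heavy and $|t'-t|\le n$, then $|y(t')-y(t)|\le2h$.

Call a matched drop $j$ \emph{flagged} if $\tau_j+1$ or $\sigma_j$ is heavy, or if $|G_j|$ is within $4h$ of $\{0,r\}$. Let $\Gamma$ be the number of flagged drops. By \eqref{occupation},
\[
\E\Gamma\le C\kappa h\ell^*+C\sqrt n\,\eps H
\le C\sqrt s\,\Big(\Lambda\sqrt\kappa\,\ell^*+\sqrt{\Lambda/\kappa}\;\eps H\Big).
\]
Since $\E y^*\le\eps H$, it suffices to prove that on $\mathcal E$
\begin{equation}\label{counts}
X_s\le\Gamma,\qquad N_s\le y^*+3X_s+\Gamma .
\end{equation}

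If $j$ is $s$-short, then $(\tau_j,\sigma_j]$ has at most $2s$ rises and fewer drops than rises. Its length is therefore at most $n$. Either $\sigma_j$ is heavy or $|G_j|\le2h$, so $j$ is flagged. This proves the first inequality.

For the second, consider $j$ with $c_j\ne c_{j+s}$. Drop $j$ exists, since otherwise both coefficients are zero. At most $y^*+X_s$ such drops are unmatched or $s$-short. For any other $j$, the interval $(\tau_j,\sigma_j]$ contains at least $2s$ drops, so
\[
\tau_j<\tau_{j+s}<\sigma_{j+s}<\sigma_j .
\]
The interval $(\tau_j,\tau_{j+s}]$ has $s$ drops and fewer than $s$ rises, so its length is at most $n$. There are two cases.

Suppose that $(\sigma_{j+s},\sigma_j]$ has at most $2s$ rises. It has fewer drops than rises, so its length is also at most $n$. Unless $\tau_j+1$ or $\sigma_j$ is heavy, we get $|G_j-G_{j+s}|\le4h$. Since $c_j\ne c_{j+s}$, one of the points $0,\pm r$ lies between $G_j$ and $G_{j+s}$, endpoints included. So $j$ is flagged, and this case occurs at most $\Gamma$ times.

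Otherwise, the first $2s$ rises after $\sigma_{j+s}$ all precede $\sigma_j$. Fewer than $s$ of them are matched to the drops $j+1,\dots,j+s-1$. The others are matched to drops made after $\sigma_{j+s}$, and those drops are $s$-short. Thus $j$ accounts for at least $s$ drops that are $s$-short. A given rise is among the first $2s$ rises after $\sigma_{j+s}$ for at most $2s$ values of $j$. So this case occurs at most $2X_s$ times, which proves \eqref{counts}. \qed

\end{document}
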